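# Limits of Multi-Plan Query Optimization over Web Services

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Srivastava, Munagala, Widom and Motwani showed that the fastest pipelined plan for a query over $n$ web services can be computed in polynomial time, whatever the precedence constraints. They asked for an extension in which different input tuples take different plans, which can raise throughput by a factor of up to $n$. We show that, in their cost model, almost none of this gain can be guaranteed efficiently unless P = NP. For every $\varepsilon>0$, it is NP-hard to distinguish queries on which many plans gain a factor $n^{1-\varepsilon}$ from queries on which they gain at most $1+1/\log n$. This holds even if every service has response time 1, selectivity $1/2$ or $2$, and at most two direct prerequisites. Under the Exponential Time Hypothesis, the factor $n^{1-\varepsilon}$ improves to $n/2^{O((\log\log n)^2)}$. An $O(n/\log n)$-approximation algorithm nearly matches this bound. The same approximation bounds hold for minimizing the total number of web service calls. Our hard queries have intermediate results of superpolynomial size.

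## 1. INTRODUCTION

A query over web services can be run as a pipeline, in which each service filters or expands the tuples it receives. The services work concurrently, so the most heavily loaded one determines the throughput. Srivastava et al. [17] introduced this *bottleneck cost metric* together with an algorithm, *Greedy*, that finds the best plan in polynomial time. Their algorithm handles arbitrary precedence constraints, services that return several tuples per call, and plans with parallel branches.

Greedy sends every input tuple through the same plan. The first open direction listed in [17] is to lift this restriction. We call a division of the input among several plans a *routing*. The factor by which the best routing outperforms the best single plan is the *speedup* of the query.

EXAMPLE 1.1. *A freight company screens shipments with $n$ independent services. Each takes one second per shipment and passes half of what it receives. In any single plan, some service sees every shipment, so the throughput is at most one shipment per second. Now divide the shipments equally among the $n$ cyclic orders of the services. Each service spends less than $2/n$ seconds per input shipment, so the speedup exceeds $n/2$.* □

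The speedup is never more than $n$, so Greedy is an $n$-approximation for routing. Optimal routings for filters can be computed when there are no precedence constraints [4, 15], and when the constraints are tree-structured [7]. One might hope to combine these algorithms with Greedy and recover at least part of the speedup in general.

Our main result rules this out. Unless P = NP, even when a speedup of $n^{1-\varepsilon}$ is promised, no polynomial-time algorithm can always beat Greedy's plan by a factor greater than $1+1/\log n$. The result holds for *elementary* queries, in which all services are equally fast, each doubles or halves its input, and each has at most two direct prerequisites.

A reduction has to overcome three obstacles:

1. Plans can branch, and the best single plan is easy to find. The difficulty must therefore lie in *how many* services are at the bottleneck, and we need a nearly linear gap in this number.
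2. Precedence constraints express conjunctions exactly, but selectivities express disjunctions imperfectly. If either of two filters suffices to make a service cheap, then having both gives a surplus that a plan can spend elsewhere.
3. Amplifying a gap by nesting gadgets also amplifies this surplus. In an elementary query, offsetting a large surplus takes many services, which would destroy the gap as a function of $n$.

We address the first two with a family of rule programs for a given formula. If the formula is unsatisfiable, then any input that is not nearly complete is rejected by a program in which no disjunction is satisfied twice. We address the third by making each gadget run to completion before the next level can use it. A completed gadget has selectivity exactly 1, however the plan completed it, so no surplus passes between levels.

After discussing related work (Section 2) and the model (Section 3), we present the following contributions:

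- We give a deterministic $O(n/\log n)$-approximation for routing, using Greedy as a subroutine (Section 4).
- We construct the rule programs (Section 5) and turn them into queries (Section 6).
- We prove the gap $n^{1-\varepsilon}$ under P ≠ NP, and the gap $n/2^{O((\log\log n)^2)}$ under the Exponential Time Hypothesis (Section 7.1).
- We obtain the same inapproximability for the total number of calls, with or without a limit on running time. This is the unit-price case of a monetary cost problem also posed in [17] (Section 7.2).

## 2. RELATED WORK

### 2.1 Routing Tuples over Several Plans

Kodialam [15] and Condon et al. [4] compute optimal routings for filters without precedence constraints. The effect in Example 1.1 is the one that their algorithms exploit. The work closest to ours is by Deshpande and Hellerstein [6, 7]. They treat tree-structured constraints, give algorithms for versions with selectivities above 1, and apply them to web services. They also prove that exact throughput maximization for filters is NP-hard under arbitrary constraints [7]. That result leaves open the possibility of a good approximation. We know of no earlier superconstant lower bound for routing under P ≠ NP.

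### 2.2 The Sum Cost Metric

Burge, Munagala and Srivastava [2] study the sum of the operators' costs under precedence constraints. They give a conditional lower bound of $n^\theta$, for some constant $\theta>0$, on the approximation ratio. For the branching plans of [17], with selectivities above 1 allowed, we obtain the optimal exponent under P ≠ NP.

### 2.3 Monotone Circuits

Our rule programs are monotone circuits, and finding a small accepted input is the Minimum Monotone Satisfying Assignment problem [1]. Dinur and Safra [8] prove it NP-hard to approximate within $2^{\log^{1-o(1)}n}$. See [3] for algorithms at bounded depth, and [10] for recent parameterized bounds.

Section 5 draws on several earlier ideas. Umans [18] used dispersers to obtain polynomial gaps for a variant in which the circuit itself need not be monotone. Marx [16] created gaps by taking a conjunction over hash functions, one of which is injective on the relevant set. We also use fingerprints [14], prefix-by-prefix search as in heavy-hitter algorithms [5], and the representation of a bit by two monotone wires [9]. Amplification by self-composition is standard; see, e.g., [1]. A gap for circuits does not by itself give our theorem, because of obstacles 2 and 3.

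## 3. PRELIMINARIES

All logarithms are to base 2. We reduce from satisfiability of 3-CNF formulas with $m$ variables and at most $m$ clauses. Adding unused variables puts any 3-CNF formula in this form, and lets us assume that $m$ is sufficiently large. The Exponential Time Hypothesis (ETH) implies that this problem has no $2^{o(m)}$-time algorithm [13].

### 3.1 Queries and Plans

We use the model of [17]. A *query* consists of $n$ services and a directed acyclic graph $\mathcal G$ on them. An edge $y\to x$ makes $y$ a *direct prerequisite* of $x$, meaning that $x$ takes an attribute returned by $y$. Service $x$ has a response time $c_x>0$ and a selectivity $s_x>0$. Selectivities are independent.

A *plan* $\mathcal H$ is a directed acyclic graph on the services that has a path from $y$ to $x$ for each edge $y\to x$ of $\mathcal G$. Let $P_x(\mathcal H)$ be the set of *predecessors* of $x$, that is, the other services with a path to $x$ in $\mathcal H$. The *load* of $x$ and the cost of the plan are

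$$\ell_x(\mathcal H)=c_x\prod_{y\in P_x(\mathcal H)}s_y,\qquad \operatorname{cost}(\mathcal H)=\max_x\ell_x(\mathcal H).$$

Let ONE denote the least cost of a plan. Greedy finds a plan of cost ONE in polynomial time [17, Theorem 5.4]. The *total load* of a plan is $\sum_x\ell_x(\mathcal H)$.

A set of services is *closed* if it contains the direct prerequisites of each of its members. Every set $P_x(\mathcal H)$ is closed.

### 3.2 Routings

DEFINITION 3.1 (ROUTING). *A routing $\mu$ is a probability distribution over plans, giving the fraction of the input sent through each. Its cost is*

$$\operatorname{cost}(\mu)=\max_x\ \mathbb E_{\mathcal H\sim\mu}\,\ell_x(\mathcal H).$$

*The least cost of a routing is* MIX*. The speedup of the query is* ONE/MIX. □

Throughput is the reciprocal of cost. An algorithm outputs a routing as a list of plans with their probabilities.

LEMMA 3.2. *The speedup lies between $1$ and $n$.*

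PROOF. A single plan is a routing, so $\mathrm{MIX}\le\mathrm{ONE}$. An optimal routing has expected total load at most $n\cdot\mathrm{MIX}$. Some plan therefore has total load, and hence cost, at most $n\cdot\mathrm{MIX}$. □

### 3.3 Elementary Queries

DEFINITION 3.3 (ELEMENTARY QUERY). *A query is elementary if every service has response time $1$, selectivity $1/2$ or $2$, and at most two direct prerequisites.* □

It is easier to design queries with $s_x=2^{w_x}$ and $c_x=2^{a_x}$, for integers $w_x$ and $a_x$. We call $w_x$ the *weight* of $x$, and write $w(I)$ for the total weight of a set $I$. The *log-load* of $x$ is $\log\ell_x=a_x+w(P_x)$. The next lemma makes such queries elementary.

LEMMA 3.4. *Suppose that every $a_x$ is positive, greater than $w_x$, and at least the number of direct prerequisites of $x$. Then one can construct an elementary query with $\sum_x(2a_x-w_x)$ services such that:*

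1. *Every plan or routing for the original query gives one for the new query of the same cost. A routing is translated plan by plan.*
2. *Every plan or routing for the new query gives one for the original query of no greater cost. For plans, the total load does not increase either.*

*In particular,* ONE *and* MIX *are unchanged.*

PROOF. Replace $x$ by a chain of $a_x$ services of selectivity 2, followed by $a_x-w_x$ services of selectivity $1/2$. Let $x^*$ be the first service of selectivity $1/2$. For each edge $y\to x$, add an edge from the end of $y$'s chain to one of the first $a_x$ services of $x$'s chain, using a different one for each $y$. Set all response times to 1. The result is elementary.

Given an original plan $\mathcal H$, put the whole chain of $y$ before the whole chain of $x$ whenever $y\in P_x(\mathcal H)$. Then $x^*$ has load $\ell_x(\mathcal H)$, and the rest of its chain has smaller loads. This proves part 1.

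Given a new plan $\mathcal H'$, let $y$ precede $x$ in $\mathcal H$ exactly when $y^*$ precedes $x^*$ in $\mathcal H'$. This is a plan for the original query. The set $P_{x^*}(\mathcal H')$ meets each chain in a prefix. The prefix of $x$'s chain has weight $a_x$. For $y\ne x$, the prefix has weight at least $w_y$ if it contains $y^*$, and at least 0 otherwise. Hence $\ell_{x^*}(\mathcal H')\ge\ell_x(\mathcal H)$ for all $x$, which proves part 2. □

## 4. A SMALL IMPROVEMENT OVER GREEDY

We first show that the ratio $n$ can be lowered by a logarithmic factor. We use the familiar device of partitioning an instance into blocks; see, e.g., [12].

```
Algorithm Blocks(b)
1. split the services into b nonempty blocks of size at most ⌈n/b⌉
2. for each vector k of b positive integers with sum at most 3b
3.     divide the original response times in block i by k_i, for all i
4.     let H_k be Greedy's plan for these response times
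5. by linear programming, return the best routing over the plans H_k
   for the original response times
```

THEOREM 4.1. *For $1\le b\le n$, Blocks calls Greedy at most $8^b$ times and returns a routing of cost at most $3\lceil n/b\rceil\cdot\mathrm{MIX}$. One of the plans $\mathcal H_k$ also minimizes total load within a factor $2\lceil n/b\rceil$. Taking $b=\lceil\log n\rceil$ gives polynomial-time $O(n/\log n)$-approximations for both problems.*

PROOF. There are $\binom{3b}{b}\le8^b$ vectors $k$. Let $L_i(\mathcal H)$ be the largest load in block $i$. Since Greedy is optimal, for every plan $\mathcal H$ and every $\tau>0$,

$$L_i(\mathcal H)\le k_i\tau\ \text{ for all } i\quad\Longrightarrow\quad L_i(\mathcal H_k)\le k_i\tau\ \text{ for all } i.\tag{1}$$

Draw $\mathcal H$ from an optimal routing, and put $\tau=\lceil n/b\rceil\cdot\mathrm{MIX}$. Then $\mathbb E L_i\le\tau$. By Markov's inequality, $\sum_iL_i\le2b\tau$ with probability at least $1/2$. Condition on this event, and let $k_i=\lceil L_i/\tau\rceil$. Then $\sum_ik_i\le3b$, and each $k_i$ has conditional expectation at most 3. By (1), the resulting distribution over the plans $\mathcal H_k$ has cost at most $3\tau$.

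For the second claim, take a plan of least total load $T$. Put $\tau=T/b$ and $k_i=\lceil L_i/\tau\rceil$. Then $\sum_ik_i\le2b$, so by (1) the total load of $\mathcal H_k$ is at most $2\lceil n/b\rceil T$. □

## 5. FROM FORMULAS TO RULES

### 5.1 Programs

A *program* over a set $V$ of inputs has a set of *facts*, one of which is its *goal*, and a set of *rules*. A rule $g\leftarrow Z$ has a fact $g$ as its *head*, and a set $Z$ of facts and inputs as its *body*. Programs are acyclic: the facts can be ordered so that each head follows the facts in its body. The *size* of a program is the number of facts and rules plus the total size of the bodies.

Given $S\subseteq V$, a rule is *enabled* if its body consists of members of $S$ and derived facts. A fact is *derived* if it is the head of an enabled rule. The program *accepts* $S$ if its goal is derived.

DEFINITION 5.1 (FIRM REJECTION). *A program firmly rejects $S$ if it does not accept $S$ and no fact is the head of two enabled rules.* □

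Fix a formula $\varphi$ with $m$ variables and an integer $v$ with $\log m\le v\le m/2$. Put $V=\{0,1\}^v$ and $Q=2^v$. We use the extractors of Guruswami, Umans and Vadhan, with entropy $2v$ and error $1/(2m)$.

THEOREM 5.2 ([11]). *There is a function $E:\{0,1\}^m\times[D]\to V$, with $D=m^{O(1)}$ and computable in time $m^{O(1)}$, with the following property. If $\xi$ is uniform on a set of at least $Q^2$ strings and $y$ is independent and uniform on $[D]$, then $E(\xi,y)$ is within statistical distance $1/(2m)$ of uniform. The implied constants do not depend on $v$.*

For a string $\xi$ of length $i\le m$ and a shift $\rho\in V$, define

$$\Gamma_\rho(\xi)=\{E(\xi0^{m-i},y)\oplus\rho:\ y\in[D]\}.$$

Our programs search for a satisfying assignment one bit at a time, keeping a prefix $\xi$ only if $\Gamma_\rho(\xi)\subseteq S$. They store each prefix at an address given by its fingerprint.

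### 5.2 Construction

Choose a prime $p$ with $2m^2Q^5<p\le4m^2Q^5$. For $r\in\mathbb F_p$, the *fingerprint* of $\xi$ is $f_r(\xi)=\sum_j\xi_jr^j$. Two distinct strings of the same length, at most $m$, have equal fingerprints for at most $m$ values of $r$.

For each $\rho$ and $1\le i\le m$, build a Boolean circuit $C_{\rho,i}$ of size $m^{O(1)}$ with input wires $\xi_1,\dots,\xi_i$. It outputs the $D$ strings $E(\xi0^{m-i},y)\oplus\rho$ and, if $i=m$, the bit $\varphi(\xi)$. Every gate has two incoming wires, possibly equal. In particular, constants are computed by gates from $\xi_1$.

There is one program $\Pi_r$ for each $r\in\mathbb F_p$. Apart from the goal, its facts are grouped into *cells* $K=(\rho,i,z)$, where $\rho\in V$, $0\le i\le m$ and $z\in\mathbb F_p$. Each cell has a fact $\mathrm{live}_K$. If $i\ge1$, it also has facts $\mathrm{hit}_{K,y}$ for $y\in[D]$, and facts $[\omega=b]_K$ for each wire $\omega$ of $C_{\rho,i}$ and each bit $b$. The rules are as follows.

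1. For each $\rho$: $\ \mathrm{live}_{(\rho,0,0)}\leftarrow\emptyset$.
2. For each cell $K=(\rho,i-1,z)$ with $1\le i\le m$ and each bit $b$, let $K'=(\rho,i,z+br^i)$. Include $[\xi_i=b]_{K'}\leftarrow\{\mathrm{live}_K\}$. For all $j<i$ and bits $b'$, also include $[\xi_j=b']_{K'}\leftarrow\{\mathrm{live}_K,[\xi_j=b']_K\}$.
3. In each cell with $i\ge1$, for each gate $\omega=\psi(\omega_1,\omega_2)$ and bits $b_1,b_2$: $\ [\omega=\psi(b_1,b_2)]_K\leftarrow\{[\omega_1=b_1]_K,[\omega_2=b_2]_K\}$.
4. In each cell with $i\ge1$, for each $y\in[D]$ and $u\in V$, include a rule with head $\mathrm{hit}_{K,y}$. Its body is the input $u$ together with the $v$ facts of $K$ stating that output string $y$ equals $u$.
5. In each cell with $i\ge1$: $\ \mathrm{live}_K\leftarrow\{\mathrm{hit}_{K,y}:y\in[D]\}$.
6. For each cell with $i=m$: $\ \mathrm{goal}\leftarrow\{\mathrm{live}_K,[\varphi=1]_K\}$.
7. $\mathrm{goal}\leftarrow V$.

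Ordering the cells by $i$ shows that $\Pi_r$ is acyclic.

### 5.3 Analysis of the Programs

LEMMA 5.3. *There is an absolute integer constant $d\ge1$ such that the programs $\Pi_r$ have total size at most $Q^d$, can be built in time $Q^{O(1)}$, and satisfy the following.*

*(a) Every program accepts $V$.*

*(b) If $\varphi$ is satisfiable, there is a random set $S$ that is always accepted by every program and contains each $u\in V$ with probability at most $m^d/Q$.*

*(c) If $S=\emptyset$, or if $\varphi$ is unsatisfiable and $|S|\le(1-1/m)Q$, then some program firmly rejects $S$.*

PROOF. The size and time bounds hold because $m\le Q$. Rule 7 gives (a).

For (b), let $\xi$ satisfy $\varphi$. Choose $\rho$ uniformly, and let $S$ be the union of $\Gamma_\rho(\xi')$ over the nonempty prefixes $\xi'$ of $\xi$. This is a uniform translate of a fixed set of size at most $mD$, so it contains each $u$ with probability at most $mD/Q$.

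Fix any $r$. By induction on $i$, for the prefix $\xi'$ of length $i\ge1$, the cell $(\rho,i,f_r(\xi'))$ derives the wire values of $C_{\rho,i}$ on $\xi'$, all its hit facts, and its live fact. Collisions of fingerprints can only add derived facts. Rule 6 then derives the goal.

For (c), both cases have $|S|\le(1-1/m)Q$. Say that a string *survives* for $\rho$ if $\Gamma_\rho(\xi')\subseteq S$ for each of its nonempty prefixes $\xi'$, including the string itself. Fewer than $Q^2$ strings of any given length survive for $\rho$. Otherwise $E$ would map a set of $Q^2$ strings entirely into $S\oplus\rho$. Its output would then be at distance at least $1/m$ from uniform, contradicting Theorem 5.2.

A *candidate* for $(\rho,i)$ is a one-bit extension of a string of length $i-1$ that survives for $\rho$. Each of the $Qm$ pairs $(\rho,i)$ has at most $2Q^2$ candidates. The number of $r$ for which two candidates for the same pair collide is therefore at most

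$$Qm\cdot2Q^4\cdot m<p.$$

Fix an $r$ with no such collision. We claim that in $\Pi_r$, for every cell $K=(\rho,i,z)$ with $i\ge1$:

- If no candidate for $(\rho,i)$ has fingerprint $z$, then no rule with its head in $K$ is enabled.
- If the candidate $\xi$ has fingerprint $z$, then the derived wire facts of $K$ are exactly the wire values on $\xi$. No fact of $K$ has two enabled rules, and $\mathrm{live}_K$ is derived exactly when $\xi$ survives for $\rho$.

We use induction on $i$. The cells $(\rho,i-1,\cdot)$ whose live fact is derived correspond one-to-one to the surviving strings of length $i-1$. For $i=1$ this follows from rule 1. Thus the enabled rules of type 2 with heads in $K$ come from candidates with fingerprint $z$.

If there is no such candidate, no input wire fact of $K$ is derived, and so no rule of type 3, 4 or 5 is enabled in $K$. Otherwise the candidate $\xi$ is unique, and each input wire receives its value in $\xi$ from exactly one rule. Each gate then has exactly one enabled rule. For each $y$, only the rule of type 4 that matches the true output can be enabled, and it is enabled exactly when that output lies in $S$. Rule 5 completes the induction.

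It remains to consider the goal. Rule 7 is not enabled, since $S\ne V$. Rule 6 requires a surviving string of length $m$ that satisfies $\varphi$. No such string exists if $S=\emptyset$ or if $\varphi$ is unsatisfiable. Hence $\Pi_r$ firmly rejects $S$. □

## 6. FROM RULES TO WEB SERVICES

Call a nonempty sequence of integers $v_1,\dots,v_t$ *admissible* if

$$v_1\ge\log m,\qquad v_j\le v_{j+1}\le2v_j\ \ (j<t),\qquad\sum_jv_j\le2\sqrt m.$$

Fix such a sequence. Put $Q_j=2^{v_j}$, $Q_{t+1}=Q_t$ and $N=Q_1\cdots Q_t$. Define

$$W_j=2mQ_j^d,\qquad U_j=4mQ_j^{2d}\qquad(1\le j\le t+1),$$

$$A_j=3U_{j+1},\qquad B_j=A_0+\dots+A_j\qquad(0\le j\le t).$$

For $1\le j\le t$, these numbers satisfy

$$B_{j-1}\ge2U_j+m,\qquad A_j\ge U_j+m.\tag{2}$$

### 6.1 Modules

We build the query from nested *modules*. Each module has a first service, which precedes all its others in $\mathcal G$, and a last service, which follows all its others.

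A module of height 0 is a single service, called a *leaf*, with $w=0$ and $a=B_0$.

A module of height $j\ge1$ uses the programs of Lemma 5.3 for $v=v_j$. It contains $Q_j$ disjoint modules of height $j-1$, its *children*, which we identify with the inputs of the programs. It also has the following services of its *own*.

| Service | Direct prerequisites | $w$ | $a$ |
|---|---|---|---|
| open | none within the module | $A_j$ | $A_j+1$ |
| guard$(\Pi)$, for each program $\Pi$ | open | $W_j$ | $U_j$ |
| ask$(g)$, for each fact $g$ of each $\Pi$ | guard$(\Pi)$ | $2m$ | $U_j$ |
| check$(g)$, for each fact $g$ | ask$(g)$ | $0$ | $B_{j-1}-W_j-m$ |
| one service for each rule $g\leftarrow Z$ | ask$(g)$; check$(g')$ for each fact $g'\in Z$; the last service of each child in $Z$ | $-2m$ | $U_j$ |
| release | check(goal) of every program | $-A_j$ | $U_j$ |
| close | all other own services; the last service of each child | $-T_j$ | $U_j$ |

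In addition, open is a direct prerequisite of the first service of each child. Thus open is the first service of the module, and close is the last.

The guard, ask, check and rule services are the *program services*, and $T_j$ is their total weight. Their positive weights sum to at most $Q_j^dW_j+2mQ_j^d\le U_j$.

Our query is one module of height $t$. It has $N$ leaves. We write $B=B_t$.

EXAMPLE 6.1. *Suppose that a fact $g$ is the head of two rules. Neither rule service is a prerequisite of* check$(g)$*, but a plan may place either before it. Together with* ask$(g)$*, they contribute weight $2m$, $0$ or $-2m$, according to whether the plan uses none, one or both. The first case is meant to overload* check$(g)$*. The third yields a surplus. Any service that uses this surplus must also follow the program's guard, whose weight is enough to cancel it. The surplus therefore cannot help another program.* □

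LEMMA 6.2. *Every module has total weight $0$. If $I$ is closed, then its intersection with the services of any one program has nonnegative weight, and so does its intersection with any module.*

PROOF. In a module of positive height, open cancels release and close cancels the program services. The first statement follows by induction.

If $I$ contains a service of a program at height $j$, it contains that program's guard. The program has at most $Q_j^d$ rules, so its negative weights sum to at least $-W_j$. This proves the statement for programs.

For modules we use induction on the height, the case of a leaf being immediate. If $I$ contains close, it contains the whole module. Otherwise each child and each program contributes nonnegative weight, and $I$ contains release only if it also contains open. □

In particular, $0\le T_j\le U_j$.

### 6.2 Building a Plan

A *selection* in a leaf selects that leaf. A selection in a module of positive height consists of a set $S$ of children accepted by all the module's programs, together with a selection in each child in $S$. By Lemma 5.3(a), there is always a *full* selection, which selects every leaf.

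LEMMA 6.3. *Regard a module of height $j$ as a query. For every selection in it, there is a plan in which the selected leaves have log-load $B_j$ and all other services have log-load at most $B_j-m$.*

PROOF. The case $j=0$ is immediate. For $j\ge1$, let $S$ be the chosen set of children. For each fact derived from $S$, choose one enabled rule with that head. We build the plan in three stages.

*Stage 1* contains open, the children in $S$, all guards, and release. For each derived fact $g$, it also contains ask$(g)$, check$(g)$ and the service of the chosen rule. This set is closed, since every goal is derived. Arrange it using the edges of $\mathcal G$, the inductively given plans of the children, and an edge from each chosen rule to the check of its head. The result is acyclic because the programs are.

The log-loads in this stage are as follows.

- Open has log-load $A_j+1\le B_j-m$.
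- A service in a child gains only open as a new predecessor. Its log-load rises by $A_j=B_j-B_{j-1}$, as required.
- The predecessors of a check are open, one guard, some whole children, some other checks, and some pairs consisting of an ask and its chosen rule. They have weight $A_j+W_j$, so the check has log-load $B_j-m$.
- Any other own service is preceded only by open, whole children and program services. By (2), its log-load is at most $U_j+A_j+U_j\le B_j-m$.

*Stage 2* places the remaining children after all of Stage 1, in parallel with one another. Each uses the plan for its full selection. Stage 1 has weight at most $U_j$, because release cancels open. By (2), every log-load in Stage 2 is at most $U_j+B_{j-1}\le B_j-m$.

*Stage 3* places the remaining own services after everything else, in a linear order consistent with $\mathcal G$. Close comes last. Each of these services has predecessors of total weight at most $U_j$, and has $a\le B_{j-1}$. Its log-load is again at most $B_j-m$. □

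### 6.3 Analysis of an Arbitrary Plan

Call a plan for the whole query *regular* if every check has log-load less than $B+m$.

LEMMA 6.4. *In a regular plan, at least one leaf has log-load at least $B$. If $\varphi$ is unsatisfiable, then at least $(1-1/m)^tN$ leaves do.*

PROOF. Fix a topological order of the plan. The words "before" and "first" refer to this order. The *ancestors* of a module are the modules that properly contain it.

Let $x$ be a service in a module $M$ of height $j$, and suppose that $x$ comes before the release of every ancestor of $M$. Then

$$w(P_x\setminus M)\ge A_{j+1}+\dots+A_t=B-B_j.\tag{3}$$

Indeed, for each ancestor, $P_x$ contains its open and contains neither its release nor its close. By Lemma 6.2, the ancestor's programs contribute nonnegative weight, as do those of its children that are disjoint from $M$.

Call a module of positive height *early* if its release comes before the release of every ancestor. Call a leaf early if the leaf itself does. The outermost module is early. By (3), an early leaf has log-load at least $B$.

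Now let $M$ be an early module of height $j\ge1$. Let $S$ be the set of its children all of whose services come before the release of $M$. Every child in $S$ is early.

CLAIM 6.5. *No program of $M$ firmly rejects $S$.*

PROOF. Suppose that $\Pi$ does. Among the facts of $\Pi$ not derived from $S$, let $g$ be the one whose check comes first. The goal is one of these facts, so check$(g)$ comes before the release of $M$. Let $P$ be the set of predecessors of check$(g)$.

Consider a rule of $\Pi$ whose service lies in $P$. The checks of the facts in its body come before check$(g)$, so these facts are derived. The children in its body belong to $S$. Hence the rule is enabled.

It follows that $P$ contains no rule service with head $g$. By firm rejection, it contains at most one for any other head $g'$ in $\Pi$, and if it contains one then it also contains ask$(g')$. Since $P$ contains guard$(\Pi)$ and ask$(g)$, the services of $\Pi$ in $P$ have weight at least $W_j+2m$.

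The set $P$ contains the open of $M$, but not its release or close. The children and the other programs contribute nonnegative weight. Together with (3), this shows that check$(g)$ has log-load at least

$$(B_{j-1}-W_j-m)+(W_j+2m)+A_j+(B-B_j)=B+m.$$

This contradicts regularity. □

By Claim 6.5 and Lemma 5.3(c), every early module of height $j\ge1$ has an early child. If $\varphi$ is unsatisfiable, it has more than $(1-1/m)Q_j$ early children. Descending from height $t$ to the leaves proves the lemma. □

## 7. LOWER BOUNDS

We now collect the properties of the reduction. Put $\gamma=5d+3$ and

$$G=\frac{N}{2m^{dt}}.$$

LEMMA 7.1. *Let $m$ exceed a suitable absolute constant. Given $\varphi$ and an admissible sequence, one can build in time $N^{O(1)}$ an elementary query with $\log\mathrm{ONE}=B\le Q_t^\gamma$, whose number $n$ of services satisfies*

$$N\le n\le N\Big(Q_1^\gamma+\sum_{j=1}^t\frac{Q_j^\gamma}{Q_1\cdots Q_j}\Big).\tag{4}$$

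*(a) If $\varphi$ is satisfiable, some routing has cost at most $\mathrm{ONE}/G$ and uses only plans of cost* ONE.

*(b) If $\varphi$ is unsatisfiable, the speedup is at most $1+1/\log n$, and every plan has total load at least $(N/2)\cdot\mathrm{ONE}$.*

PROOF. We apply Lemma 3.4 to the query of Section 6. A module of height $j\ge1$ has at most $3Q_j^d+3$ own services. Leaves, opens and checks have at most one direct prerequisite, and the other own services have at most $U_j$. The table and (2) then give the hypotheses of that lemma.

For $j\ge1$, admissibility gives

$$B_j\le12(j+1)mQ_{j+1}^{2d}\le12Q_j^{4d+2}.$$

In particular, $B\le Q_t^\gamma$. Each own service at height $j$ becomes a chain of length at most $3B_j$. The own services of one module therefore become at most $216Q_j^{5d+2}\le Q_j^\gamma$ services. A leaf becomes $2B_0\le Q_1^\gamma$ services. There are $N/(Q_1\cdots Q_j)$ modules of height $j$, which proves (4).

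It follows that $n=N^{O(1)}=2^{O(\sqrt m)}$, and that the construction takes time $N^{O(1)}$. We may assume that $n\le2^m/m$.

By Lemma 3.4, it suffices to prove the remaining statements before the conversion. The full selection gives a plan of cost $2^B$. By Lemma 6.4, every plan costs at least this much, whether or not it is regular. Hence $\mathrm{ONE}=2^B$.

For (a), choose a set of children independently in every module of positive height, as in Lemma 5.3(b). These sets define a random selection, which selects each leaf with probability at most $\prod_j(m^d/Q_j)=m^{dt}/N$. Use the plan of Lemma 6.3 for this selection. Each such plan has cost $2^B$, and each service has expected load at most

$$2^B\big(m^{dt}/N+2^{-m}\big)\le2^B/G.$$

For (b), consider an optimal routing. Its cost is at most $2^B$. By Markov's inequality, any given check has log-load at least $B+m$ with probability at most $2^{-m}$. A plan drawn from the routing is therefore regular with probability at least $1-n2^{-m}\ge1-1/m$. Averaging over the leaves and using Lemma 6.4, we get

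$$\mathrm{MIX}\ge(1-1/m)^{t+1}\,2^B.$$

Since $t\le2\sqrt m/\log m$, the speedup is at most $1+O\big(1/(\sqrt m\log m)\big)$. Since $\log n=O(\sqrt m)$, this is at most $1+1/\log n$ for large $m$.

Finally, a regular plan has at least $N/2$ leaves with load at least $2^B$. Any other plan has a check with load at least $2^{B+m}\ge N2^B$. □

### 7.1 Routing

Let GAP$(g)$ be the problem of distinguishing elementary queries on $n$ services with speedup at least $g(n)$ from those with speedup at most $1+1/\log n$.

THEOREM 7.2. *There is an absolute constant $C$ such that the following hold for every $0<\varepsilon<1$.*

*(a)* GAP$(n^{1-\varepsilon})$ *is NP-hard.*

*(b) Under ETH,* GAP$\big(n/2^{C(\log\log n)^2}\big)$ *has no polynomial-time algorithm.*

*(c) Under ETH,* GAP$(n^{1-\varepsilon})$ *has no polynomial-time algorithm even on queries with $\mathrm{ONE}\le2^{(\log n)^c}$, where $c$ depends only on $\varepsilon$.*

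PROOF. In each case we choose a sequence that is admissible for large $m$ and has $G\ge g(n)$, and apply Lemma 7.1.

*Part (a).* Let $\kappa=\lceil4d/\varepsilon\rceil$ and $t=\lceil4\gamma/\varepsilon\rceil$, and set every $v_j$ to $v=\lceil\kappa\log m\rceil$. Then $m^{dt}\le N^{\varepsilon/4}$, and (4) gives $n\le(t+1)N^{1+\varepsilon/4}$. For large $m$,

$$G\ge\tfrac12N^{1-\varepsilon/4}\ge n^{1-\varepsilon}.$$

Since $t$ and $\kappa$ are constants, the reduction takes polynomial time.

*Part (b).* We let the modules grow with their height, since higher modules are fewer. Put $\lambda=\lceil\log m\rceil$ and $h_0=0$, and define

$$v_j=\max\{\lambda,\lfloor h_{j-1}/\gamma\rfloor\},\qquad h_j=h_{j-1}+v_j.$$

Stop at the first $t$ with $h_t\ge\sqrt m$. Then $h_t\le2\sqrt m$, and the $v_j$ are nondecreasing. Also $h_j/\gamma<v_j+1+v_j/\gamma\le2v_j$, so $v_{j+1}\le2v_j$. The sequence is thus admissible.

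We have $v_{j+1}\ge h_j/(2\gamma)$, so $h_j$ grows geometrically and $t=O(\log m)$. We also have $Q_j^\gamma\le\max\{Q_1^\gamma,\,Q_1\cdots Q_{j-1}\}$. By (4),

$$n\le(t+1)Q_1^\gamma N=m^{O(1)}N,$$

and hence $G\ge n/2^{O(\log^2m)}$. Since $n\ge2^{\sqrt m}$, we have $\log m\le2\log\log n$, which gives the required bound on $G$. A polynomial-time algorithm for the gap problem would decide $\varphi$ in time $2^{O(\sqrt m)}$, contradicting ETH.

*Part (c).* Take $v$ as in part (a), but let $t=\lceil\sqrt m/v\rceil$. The estimates of part (a) hold for large $m$, since $t\ge4\gamma/\varepsilon$ and $t+1=N^{o(1)}$. Now $m\le(\log n)^2$, so

$$\log\mathrm{ONE}\le(2m^\kappa)^\gamma\le(\log n)^c$$

for a constant $c$ depending only on $\varepsilon$. The reduction again takes time $2^{O(\sqrt m)}$. □

COROLLARY 7.3. *Unless* P = NP*, no polynomial-time algorithm finds a routing of cost less than $\mathrm{ONE}/(1+1/\log n)$ on every elementary query with speedup at least $n^{1-\varepsilon}$, and none approximates* MIX *on elementary queries within $n^{1-\varepsilon}$. Under ETH, both statements hold with $n/2^{C'(\log\log n)^2}$ in place of $n^{1-\varepsilon}$, for an absolute constant $C'$.*

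PROOF. We can compute ONE and the cost of any given routing in polynomial time. An algorithm of the first kind would therefore solve the gap problem. An approximation of MIX within a factor below $g(n)/2$ would also solve GAP$(g)$. The factor 2 is absorbed by adjusting $\varepsilon$ or $C$. □

### 7.2 Total Number of Calls

In an elementary query, the total load of a plan is the expected number of web service calls per input tuple. If every call has price 1, it is also the monetary cost.

THEOREM 7.4. *For every $\varepsilon>0$, it is NP-hard to approximate the least total load of an elementary query within $n^{1-\varepsilon}$. Under ETH, no polynomial-time algorithm achieves ratio $n/2^{C''(\log\log n)^2}$, for an absolute constant $C''$. Both statements also hold if plans must meet any prescribed feasible limit on their bottleneck cost.*

PROOF. If $\varphi$ is satisfiable, the routing of Lemma 7.1(a) has expected total load at most $(n/G)\cdot\mathrm{ONE}$. One of its plans has total load at most this value. That plan has cost ONE, so it meets every feasible limit.

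If $\varphi$ is unsatisfiable, every plan has total load at least $(N/2)\cdot\mathrm{ONE}>G\cdot\mathrm{ONE}$.

The two cases differ by a factor greater than $G^2/n$. For the sequences in parts (a) and (b) of Theorem 7.2, this is at least $n^{1-2\varepsilon}$ and $n/2^{2C(\log\log n)^2}$, respectively. □

## 8. CONCLUSIONS

The tractability of the bottleneck metric under arbitrary precedence constraints depends on using a single plan. Greedy approximates the best routing within a factor $n$, and the exponent of this ratio cannot be improved unless P = NP. Under ETH, the best polynomial-time ratio lies between $n/2^{O((\log\log n)^2)}$ and $O(n/\log n)$, even for elementary queries. Several questions remain:

- Is $n/\log n$ the true threshold? Our loss comes from $O(\log\log n)$ levels of modules, each of which costs a polylogarithmic factor.
- Our hard queries have superpolynomial intermediate results. Under ETH, Theorem 7.2(c) makes them quasi-polynomial in an optimal plan. We do not know whether the gap persists for elementary queries with $\mathrm{ONE}=n^{O(1)}$.
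- The reduction needs selectivities above 1. It does not determine the approximability of routing when every service is a filter.
- The model charges for every call and assigns tuples to plans without regard to their contents. Our lower bounds do not cover caching or content-dependent routing.
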